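# Sharp singular value decay for solution tensors of a heat equation with many inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary heat equation on a square containing $p$ well separated discs with conductivities $1+\alpha_\mu\ge1$, and the tensor of its solutions on a parameter grid. We ask how the singular values at a node of the dimension tree depend on the position of the discs belonging to that node. If a ring of conformal modulus $h$ separates these discs from the others, the $k$th normalized singular value is at most $\exp\big(-(1-o(1))\frac{h}{4\pi^2}\log^2(k/p)\big)$ as $k/p\to\infty$. This holds uniformly in the discs, the samples and the size of the parameters. For every analytic ring and every parameter interval $[0,\alpha_{\max}]$, the constant $h/4\pi^2$ is optimal: it is approached by configurations of $O(\log k)$ discs that depend on $k$. The upper bound follows from an estimate, in terms of principal angles, for linear systems with semidefinite parameter dependence.

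## 1 Introduction

Consider the parametrized heat equation

$$-\nabla\cdot\Big(\big(1+\sum_{\mu=1}^p\alpha_\mu 1_{D_\mu}\big)\nabla u\Big)=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

on an open square $\Omega\subset\mathbb C$. We call the discs $D_1,\dots,D_p$ a *configuration* if the concentric discs $2D_\mu$ of twice the radius are disjoint and contained in $\Omega$. Each $\alpha_\mu$ runs through $m_\mu$ samples in $[0,\infty)$. Kressner and Tobler [12] used (1) to test solvers in the hierarchical Tucker format. They asked for approximation bounds adapted to that format, which might also guide the choice of the dimension tree.

In (1), a set $t\subset\{1,\dots,p\}$ of parameters is also a region of the plane. This suggests the following question: *which geometric quantity governs the singular values at the node $t$ when the number of discs is not restricted?*

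Let $\mathcal H=H_0^1(\Omega)$ with $\langle u,v\rangle=\int\nabla u\cdot\nabla v$, and let $g$ be the solution for $\alpha=0$. The $t$-matricization of the solution tensor has its rows indexed by the samples of $(\alpha_\mu)_{\mu\in t}$. Its columns are indexed by the remaining samples and an orthonormal basis of $\mathcal H$. We denote its singular values, divided by $\|g\|\sqrt{m_1\cdots m_p}$, by $\sigma_1^{(t)}\ge\sigma_2^{(t)}\ge\cdots$. They control the error of hierarchical truncation [9].

A *ring of modulus $h$* is a set $R=\phi(\{|\operatorname{Re}\zeta|<h/2\})$, where $\phi$ maps a neighborhood of $\{|\operatorname{Re}\zeta|\le h/2\}\subset\mathbb C/2\pi\mathrm i\mathbb Z$ conformally into $\Omega$. A circular annulus with radii $r_1<r_2$ has $h=\log(r_2/r_1)$. We orient $\phi$ so that $\operatorname{Re}\zeta=-h/2$ gives the inner boundary. The ring *separates* $t$ if the discs of $t$ lie in its hole and all other discs lie outside its outer boundary.

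The answer to our question is the modulus. If $R$ separates $t$, then

$$\sigma_k^{(t)}\le\exp\Big(-\frac{h}{4\pi^2}L^2+O(L\log L)\Big),\qquad L=\log\frac kp\to\infty, \tag{2}$$

with a constant that depends only on $h$ (Theorem 3.2). For no ring can $h/4\pi^2$ be increased, even if the parameters are confined to a small interval $[0,\alpha_{\max}]$ (Theorem 4.6). Thus (2) describes the worst case over configurations. For one fixed configuration, the decay is eventually faster.

**Existing approaches.** The bound in [12, Theorem 3.6] comes from a polynomial expansion and has a constant that is exponential in $p$. For bounded contrast, such expansions give rates $\exp(-ck^{1/p})$. They are compared with low-rank approximations in [2, 3]. For the splitting between space and parameters, [5] obtains the contrast-independent rate $\exp(-ck^{1/(2d-2)})$ for suitable partitions into $d$ subdomains. The general estimate of [13] is algebraic, with an exponent that deteriorates for (1) as $|t|$ or the contrast grows. To our knowledge, neither a superalgebraic rate uniform in $p$ nor a matching lower bound was known for (1).

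Several of our ingredients have relatives elsewhere. Singular values of a coupling block control the tensor ranks of Gaussian densities [18] and of Slater determinants [7]. Lemma 2.1 is in the spirit of nuclearity estimates in quantum field theory [4]. The law $\exp(-c\log^2k)$ was derived for density matrices of integrable spin chains in [16], by counting partitions. The shapes counted in Lemma 4.2 are those used in [6] for the matchings connectivity matrix, and [6] also amplifies rank by connecting small blocks in series.

**Outline.** Section 2 bounds singular values in terms of principal angles. Section 3 applies this to (1) and proves (2). Section 4 contains the lower bound.

## 2 Two groups of parameters

### 2.1 Separable expansions

Let $s$ be the complement of $t$, and let $F(\alpha_t,\alpha_s)$ take scalar values or values in a Hilbert space. For $0<\beta\le1$, set

$$N_\beta(F)=\inf\Big\{\sum_j\big(\|\varphi_j\|_\infty\|\psi_j\|_\infty\big)^\beta:\ F=\sum_j\varphi_j(\alpha_t)\psi_j(\alpha_s)\Big\},$$

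where the $\varphi_j$ are scalar. This quantity is countably subadditive and submultiplicative.

On a finite grid, let $\sigma_k$ be the singular values of the matrix $F$, divided by the square root of the number of grid points. The sum of the $\beta$th powers of the singular values is a subadditive function of a matrix [15]. Together with the inequality of arithmetic and geometric means, this gives

$$\sum_k\sigma_k^\beta\le N_\beta(F),\qquad \sigma_k\le(\sigma_1\cdots\sigma_k)^{1/k}\le\big(N_\beta(F)/k\big)^{1/\beta}. \tag{3}$$

**Lemma 2.1.** *Let $T=X(\alpha_t)\,C_1\,Y(\alpha_s)\,C_2$ act on a Hilbert space, where $X,Y$ are contractions and $C_1,C_2$ are fixed trace class operators. Let $(\gamma_j)$ list the singular values of both $C_1$ and $C_2$. Then*

$$N_\beta\big(\det(I-T)\big)\le\prod_j(1+\gamma_j^\beta),\qquad N_\beta\big(\det(I-T)^{-1}\big)\le\prod_j(1-\gamma_j^\beta)^{-1},$$

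*where the second bound requires $\gamma_j<1$ for all $j$.*

*Proof.* We use the expansions in exterior and symmetric powers (see, e.g., [19]),

$$\det(I-T)=\sum_q(-1)^q\operatorname{tr}\wedge^qT,\qquad \det(I-T)^{-1}=\sum_q\operatorname{tr}\operatorname{Sym}^qT,$$

the second being valid for $\|T\|<1$. Both powers are multiplicative and map contractions to contractions. Insert the singular value decompositions of $\wedge^qC_1$ and $\wedge^qC_2$. Each resulting term is a singular value of $\wedge^qC_1$, times one of $\wedge^qC_2$, times a matrix element of $\wedge^qX$ and one of $\wedge^qY$. The two matrix elements have modulus at most 1. The singular values of $\wedge^qC_i$ are the products of $q$ singular values of $C_i$ with distinct indices. Summing their $\beta$th powers gives the first bound. For symmetric powers the indices may repeat, which gives the second. □

### 2.2 Singular value decay from principal angles

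Let $B_\mu$ be bounded, self-adjoint, positive semidefinite operators on a real Hilbert space, and consider

$$\Big(I+\sum_{\mu=1}^p\alpha_\mu B_\mu\Big)x(\alpha)=g,\qquad\alpha_\mu\ge0. \tag{4}$$

Let $U$ and $V$ be closed subspaces containing the ranges of the $B_\mu$ for $\mu\in t$ and for $\mu\in s$, respectively. Assume that the product $P_UP_V$ of the orthogonal projectors is compact. Its singular values $c_1\ge c_2\ge\cdots$ are the cosines of the principal angles between $U$ and $V$.

**Theorem 2.2.** *Suppose that $c_1<1$ and $\sum_jc_j^\beta<\infty$. Then, for $\|g\|,\|\ell\|\le1$,*

$$N_\beta\big(\langle\ell,x\rangle\big)\le9Z(\beta),\qquad Z(\beta)=\prod_j\Big(\frac{1+c_j^\beta}{1-c_j^\beta}\Big)^2 .$$

*Proof.* Let $B=\sum_{\mu\in t}\alpha_\mu B_\mu$ and $B'=\sum_{\mu\in s}\alpha_\mu B_\mu$. The operators $X=B(I+B)^{-1}$ and $Y=B'(I+B')^{-1}$ satisfy $0\le X\le P_U$ and $0\le Y\le P_V$. Moreover,

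$$I+B+B'=(I+B)(I-XY)(I+B').$$

With $g'=(I-X)g$ and $\ell'=(I-Y)\ell$, this yields $\langle\ell,x\rangle=\langle\ell',(I-XY)^{-1}g'\rangle$. Hence

$$1+\langle\ell,x\rangle=\frac{\det(I-XY+g'\ell'^T)}{\det(I-XY)}.$$

The denominator equals $\det(I-X(P_UP_V)Y(P_VP_U))$. By Lemma 2.1, its reciprocal satisfies $N_\beta\le\prod_j(1-c_j^\beta)^{-2}$.

For the numerator, set $\hat X=[X,\,g']$ and $\hat Y=[Y,\,\ell']^T$. These are contractions, since $\hat X\hat X^T\le X^2+(I-X)^2\le I$ and likewise for $\hat Y$. The numerator equals $\det(I-\hat XC_1\hat YC_2)$ with

$$C_1=P_UP_V\oplus(-1),\qquad C_2=P_{V+\mathbb R\ell}\,P_{U+\mathbb Rg}.$$

The contraction $C_2$ differs from $P_VP_U$ by an operator of rank at most two. Its singular values are therefore bounded by $1,1,c_1,c_2,\dots$, and the numerator satisfies $N_\beta\le8\prod_j(1+c_j^\beta)^2$. Multiplying the two bounds and subtracting the constant function 1 completes the proof. □

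**Example 2.3.** An $n\times n$ system $(A_0+\sum\alpha_\mu A_\mu)x=b$, with $A_0$ symmetric positive definite and $A_\mu$ symmetric positive semidefinite, has the form (4) in the $A_0$ inner product. If $U\cap V=\{0\}$, applying Theorem 2.2 to each coordinate gives $\sigma_k^{(t)}\le(9nZ(\beta)/k)^{1/\beta}$. The number of parameters enters only through the angles, and the samples do not enter at all.

## 3 Application to the parametrized heat equation

Equation (1) has the form (4) with $\langle B_\mu u,v\rangle=\int_{D_\mu}\nabla u\cdot\nabla v$. Let $\Omega_1$ and $\Omega_2$ be the inner and outer components of $\Omega\setminus\overline R$. Set

$$\mathcal N_i=\{v\in\mathcal H:\nabla v=0\text{ on }\Omega_i\},\qquad U=\mathcal N_1^\perp,\quad V=\mathcal N_2^\perp.$$

If $R$ separates $t$, then $U$ and $V$ contain the required ranges.

**Lemma 3.1.** *For a ring of modulus $h$, we have $c_{2j-1},c_{2j}\le1/\cosh(jh)$. Consequently,*

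$$\log Z(\beta)\le\Psi_h(\beta):=\frac1h\Big(\frac{\pi^2}\beta+3\log\frac1\beta+13\Big).$$

*Proof.* A cutoff function shows that $\mathcal N_1+\mathcal N_2=\mathcal H$, so $U\cap V=\{0\}$. Let $\mathcal N_i'$ be the orthogonal complement of $\mathcal N_1\cap\mathcal N_2$ in $\mathcal N_i$. By the two subspace theorem [10], the pairs $(U,V)$ and $(\mathcal N_1',\mathcal N_2')$ have the same nonzero cosines.

Use conformal coordinates $(x,\theta)\in(0,h)\times\mathbb R/2\pi\mathbb Z$ on $R$. The intersection $\mathcal N_1\cap\mathcal N_2$ contains $H_0^1(R)$ and a function equal to $h-x$ on $R$. Hence $v_i\in\mathcal N_i'$ is harmonic in $R$ and has no term linear in $x$. It is also constant on the boundary shared with $\Omega_i$. Up to additive constants, $v_1$ is therefore a series in $\sinh(jx)\cos j\theta$ and $\sinh(jx)\sin j\theta$. The same holds for $v_2$, with $h-x$ in place of $x$.

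Only $R$ contributes to $\langle v_1,v_2\rangle$, and different angular functions are orthogonal there. Two matching terms have inner product $-\pi j\sinh(jh)$, and each has energy $\pi j\sinh(jh)\cosh(jh)$ in $R$. Restriction to $R$ does not increase the energy, so the bound on the cosines follows.

Comparing a decreasing sum with an integral, we obtain

$$\log Z(\beta)\le\frac4h\int_0^\infty\log\coth\Big(\frac\beta2\log\cosh x\Big)\,dx .$$

For $x\ge\log2$, use $\log\cosh x\ge x-\log2$ and $\int_0^\infty\log\coth(\beta x/2)\,dx=\pi^2/(4\beta)$. For $x\le\log 2$, the inequalities $\log\cosh x\ge x^2/3$ and $\coth y\le1+1/y$ bound the integrand by $\log(7/(\beta x^2))$. Integration gives the claim. □

**Theorem 3.2.** *Consider any configuration, any nonnegative samples, and a set $t$ separated by a ring of modulus $h$. Then*

$$\sum_k\big(\sigma_k^{(t)}\big)^\beta\le\frac{74\,p}\beta\,e^{\Psi_h(\beta)},\qquad0<\beta\le1. \tag{5}$$

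*In particular, (2) holds with a constant that depends only on $h$.*

*Proof.* Let $\Pi$ be the orthogonal projector of $L^2(\Omega)^2$ onto $\nabla\mathcal H$. The weak form of (1) reads

$$\nabla u=\nabla g-\sum_\mu\Pi\big(\alpha_\mu1_{D_\mu}\nabla u\big). \tag{6}$$

Fix a disc $D$ with radius $\varrho$ and parameter $\alpha$. Use polar coordinates about its center, and put $\lambda=\alpha/(2+\alpha)$. By the transmission conditions, the $\cos j\theta$ component of $u$ is a multiple of the function equal to

$$(1-\lambda)r^j\cos j\theta\ \text{ in }D,\qquad(r^j-\lambda\varrho^{2j}r^{-j})\cos j\theta\ \text{ in }2D\setminus D.$$

Let $\mathbf v_j$ be $\nabla(r^j\cos j\theta)$, normalized in $L^2(D)$. On $2D\setminus D$ it has squared norm $4^j-1$ and is orthogonal to $\nabla(r^{-j}\cos j\theta)$. Since $\alpha(1-\lambda)=2\lambda$, the corresponding component of $\alpha1_D\nabla u$ is

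$$2\lambda\,\ell_j(u)\,1_D\mathbf v_j,\qquad\ell_j(u)=\frac1{4^j-1}\int_{2D\setminus D}\nabla u\cdot\mathbf v_j .$$

The functional $\ell_j$ does not depend on the parameters, and $2\|\ell_j\|\le2^{2-j}$. The sine components are treated in the same way. The radial component is $\alpha/(1+\alpha)$ times that of $1_D\nabla g$.

Insert these components into (6). Theorem 2.2 and $\sum_{j\ge1}2^{(2-j)\beta}\le4/\beta$ give

$$N_\beta(u/\|g\|)\le1+p+2p\cdot\frac4\beta\cdot9Z(\beta).$$

Together with (3) and Lemma 3.1, this proves (5). It follows that

$$\log\sigma_k^{(t)}\le\beta^{-1}\big(\Psi_h(\beta)+\log(74/\beta)-L\big).$$

For large $L$, the choice $\beta=2\pi^2/(hL)$ yields (2). □

**Corollary 3.3.** *Under the same assumptions, let $\gamma=\max\{1,1/h\}$ and $0<\epsilon<1$. Then $\sum_{k>r}(\sigma_k^{(t)})^2\le\epsilon^2$ holds for some*

$$r\le p\,\exp\Big(C\gamma+C\sqrt{\gamma\log(p/\epsilon)}\Big),$$

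*where $C$ is an absolute constant.*

*Proof.* Let $N$ be the right-hand side of (5), so that $\log N\le\log p+C\gamma/\beta$. The tail is at most $r^{1-2/\beta}N^{2/\beta}$. Hence $r\ge(N\epsilon^{-\beta})^{1+\beta}$ suffices. Take $\beta=\min\{1,\sqrt{\gamma/\log(p/\epsilon)}\}$. □

**Example 3.4.** Suppose that the discs have radius $\varrho$ and form a regular square array, and that $t$ is an $n_1\times n_2$ block. The collar of width $\varrho$ around the convex hull of the block lies in $\Omega$ and meets no disc. Estimating its capacity with the distance function shows that it contains a ring with $1/h=O(n_1+n_2)$. The constant depends only on the ratio of spacing to radius. Apart from the explicit occurrences of $p$, the rank bound therefore depends only on the perimeter of the block.

## 4 Sharpness of the decay rate

We place $J$ small groups of discs on each side of the ring and extract from the solution tensor a matrix $K$ of size exponential in $J$. When the two rows of groups are moved onto each other, the leading singularity of $K$ is a Kronecker power, whose determinant is known. Analytic continuation in the distance between the rows then bounds $\det K$ from below. Little is lost in this step, because Section 2 provides an almost matching upper bound at complex distances.

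### 4.1 One group of discs

We write $\partial,\bar\partial$ for the Wirtinger derivatives. The dot product of complex vector fields is bilinear. A *mode* $\nu$ is either a pair $(j,\pm)$ with $j\ge1$, of weight $|\nu|=j$, or the symbol $\circ$, of weight 2. Define

$$\psi_{j,+}=\frac{z^j}{\sqrt{2\pi j}},\quad\partial_{j,+}=\frac{\sqrt{2\pi j}}{j!}\,\partial^j,\qquad\psi_\circ=\frac{|z|^2}{\sqrt{2\pi}},\quad\partial_\circ=\sqrt{2\pi}\,\partial\bar\partial,$$

and define $\psi_{j,-}$, $\partial_{j,-}$ by conjugation. The fields $\nabla\psi_\nu$ are orthonormal in $L^2(\mathbb D;\mathbb C^2)$, where $\mathbb D$ is the unit disc. A function $v$ with constant Laplacian has the local expansion

$$v(z_0+\delta z)=v(z_0)+\sum_\nu\delta^{|\nu|}\,\partial_\nu v(z_0)\,\psi_\nu(z). \tag{7}$$

A *pattern* is a finite family of discs whose doubles are disjoint and contained in $\mathbb D$. Let $a$ take a constant value in $[0,\alpha_{\max}]$ on each of these discs and vanish elsewhere. Let $\Pi_0$ be the projector of $L^2(\mathbb C)^2$ onto gradient fields, compressed to $\mathbb D$. Set

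$$T_a=a(I+\Pi_0a)^{-1}=a^{1/2}(I+a^{1/2}\Pi_0a^{1/2})^{-1}a^{1/2},\qquad M(a)_{\nu\nu'}=\int_{\mathbb D}\nabla\psi_\nu\cdot T_a\nabla\psi_{\nu'} .$$

The matrix $M(a)$ is complex symmetric and has norm at most $\alpha_{\max}$ on $\ell^2$. Apart from the mode $\circ$, its entries are generalized polarization tensors [1].

A monomial in the entries of a symmetric matrix has two *indices* per factor. Its *weight* is the sum of the weights of its indices.

**Lemma 4.1.** *For every $w$ and $\alpha_{\max}>0$, there are a pattern and a number $m_0$ with the following property. The monomials of weight at most $w$ in the entries of $M(a)$ are linearly independent on the grid with $m\ge m_0$ equidistant samples of $[0,\alpha_{\max}]$ per disc.*

*Proof.* Let $a_*=\alpha_{\max}1_{\{|z|<1/4\}}$. The derivative of $M_{\nu\nu'}$ at $a_*$ in the direction $\dot a$ is $\int\dot a\,E_\nu\cdot E_{\nu'}$, where $E_\nu=(I+\Pi_0a_*)^{-1}\nabla\psi_\nu$. For $|z|>1/4$, the fields $E_{j,+}$ and $E_\circ$ are nonzero multiples of the gradients of $z^j-\lambda_j\bar z^{-j}$ and $z\bar z$, where $\lambda_j=16^{-j}\alpha_{\max}/(2+\alpha_{\max})$. Up to nonzero factors, the functions $z\bar z\,E_\nu\cdot E_{\nu'}$ are those in the table and their conjugates.

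| $\nu,\ \nu'$ | $z\bar z\,E_\nu\cdot E_{\nu'}$ |
|---|---|
| $(j,+),\ (k,-)$ | $z^j\bar z^k+\lambda_j\lambda_kz^{-k}\bar z^{-j}$ |
| $\circ,\ \circ$ | $z^2\bar z^2$ |
| $\circ,\ (j,+)$ | $z^{j+1}\bar z+\lambda_jz\bar z^{1-j}$ |
| $(j,+),\ (k,+)$ | $\lambda_kz^j\bar z^{-k}+\lambda_jz^k\bar z^{-j}$ |

Indexed by unordered pairs of modes, these functions are linearly independent on $1/2<|z|<1$. Indeed, in a vanishing combination, the terms with two negative exponents eliminate the first row. The terms with two positive exponents then eliminate the next two rows. The remaining functions have no terms in common.

Only finitely many entries have weight at most $w$. Choose equally many points of $1/2<|z|<1$ at which the corresponding functions have an invertible evaluation matrix. The pattern consists of $\{|z|<1/4\}$ and sufficiently small discs around these points.

The map from the parameters of the small discs to the entries in question is holomorphic near $a_*$ and has an invertible Jacobian there. If a polynomial in these entries vanishes for all admissible real parameters, it also vanishes for nearby complex parameters. It then vanishes on an open set and is zero. Finally, linear independence of finitely many continuous functions persists on all sufficiently fine grids. □

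### 4.2 One pair of groups

In this subsection, $X$ and $Y$ are symmetric matrices of indeterminates, indexed by the modes $(j,\pm)$. We write $\mathbf e$ both for the mode $(1,+)$ and for its unit vector. Let $\Gamma^0$ have the entry $(j+k-1)!$ between modes of weights $j,k$ with equal signs, and zero between modes with different signs. Denote by $\Theta_{\omega\omega'}$ the coefficient of the product of monomials $\omega(X)\,\omega'(Y)$ in

$$\Theta(X,Y)=\sum_{q\ge0}\mathbf e^TX(\Gamma^0Y\Gamma^0X)^q\,\mathbf e .$$

The *type* of a monomial consists of the number of its $+$ indices, their total weight, and the total weight of its $-$ indices.

We need three classical facts.

* **Zonal expansion** [8, 14]. Under congruence, the polynomials on complex symmetric matrices decompose into irreducible spaces $\mathcal P_\lambda$, indexed by partitions. The character of $\mathcal P_\lambda$ is the Schur function $s_{2\lambda}$. For suitable bases $(f_{\lambda,i})_i$ of these spaces,
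$$\det(I-XY)^{-x}=\sum_\lambda\ \prod_{(b,c)\in\lambda}\Big(x+c-1-\frac{b-1}2\Big)\sum_if_{\lambda,i}(X)f_{\lambda,i}(Y), \tag{8}$$
where $(b,c)$ is the cell in row $b$ and column $c$.
* **Hook formula** [14]. The semistandard tableaux of shape $\mu$ with entries $0,1,2,\dots$, counted by the sum of their entries, have generating function $x^{\sum_i(i-1)\mu_i}/\prod(1-x^{\text{hook length}})$.
* **Partition asymptotics** [11]. The coefficient of $x^N$ in $\prod_{j\ge1}\frac{1+x^j}{1-x^j}$ is $\exp((\pi+o(1))\sqrt N)$.

**Lemma 4.2.** *Let $0<\eta<1$ and let $w$ be sufficiently large. There are sets $\mathcal I,\mathcal I'$, each consisting of $\rho\ge2$ monomials of a single type and of weight at most $w$, such that*

$$\Theta_0=(\Theta_{\omega\omega'})_{\omega\in\mathcal I,\ \omega'\in\mathcal I'}\ \text{ is invertible},\qquad\log^2\rho\ge4\pi^2(1-\eta)w .$$

*The monomials in $\mathcal I$ have exactly two more $+$ indices than those in $\mathcal I'$.*

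*Proof.* There are only polynomially many types of weight at most $w$, and the last assertion holds for every nonzero block of fixed types. It therefore suffices to show that the section of $(\Theta_{\omega\omega'})$ with weights at most $w$ has rank at least $\exp((2\pi-o(1))\sqrt w)$. We may restrict the modes to $j\le w$.

*Step 1: removal of $\Gamma^0$.* Both blocks of $\Gamma^0$ are moment matrices of $xe^{-x}dx$ on $(0,\infty)$. Hence $\Gamma^0=WW^T$, with blocks of $W$ that are lower triangular and have first diagonal entry 1. The substitution $X\mapsto W^TXW$ and its inverse express each entry through entries of equal or larger weight. They act invertibly on polynomials modulo monomials of weight greater than $w$. The rank is thus unchanged if $\Theta$ is replaced by $\sum_q\tilde{\mathbf e}^TX(YX)^q\tilde{\mathbf e}$, where $\tilde{\mathbf e}=W^{-1}\mathbf e$.

Now $\tilde{\mathbf e}-\mathbf e$ involves only modes of weight at least 2. It does not contribute to the submatrix with row weight $v+2$ and column weight $v$. The rank of that submatrix is the dimension of the part of weight $v$ of

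$$\mathcal S=\operatorname{span}\{Y\mapsto\mathbf e^TX(YX)^q\mathbf e:\ X=X^T,\ q\ge0\}.$$

It remains to bound from below the total dimension of the parts with $v\le w-2$.

*Step 2: reduction to tableaux.* Set the row and column $\mathbf e$ of $Y$ to zero. This turns $\mathbf e^TX(YX)^q\mathbf e$ into $\mathbf x^TY'(X'Y')^{q-1}\mathbf x$. Here $X',Y'$ are the remaining blocks, and $\mathbf x$ is the remaining part of column $\mathbf e$ of $X$. Every complex symmetric $X'$ is a sum of matrices $\mathbf x\mathbf x^T$. The restriction of $\mathcal S$ therefore contains all polynomials $Y'\mapsto\operatorname{tr}(X'Y')^q$ with $q\ge1$.

The derivative of the left-hand side of (8) at $x=0$ is $\sum_q\operatorname{tr}(XY)^q/q$. The product in (8) has a simple zero at $x=0$ exactly when $\lambda$ is nonempty and $\lambda_3\le1$. So the restriction of $\mathcal S$ contains $\mathcal P_\lambda$ for all such $\lambda$.

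Label the remaining modes $0,1,2,\dots$ in order of increasing weight. The mode labeled $l$ has weight at most $(l+3)/2$. The space $\mathcal P_\lambda$ has a basis indexed by the semistandard tableaux of shape $2\lambda$. The weight of a basis element is the total weight of the modes in its tableau.

*Step 3: counting.* Let $N=\lfloor w-w^{3/4}\rfloor$, and let $d\sim N^{2/3}$ be even. Take $2\lambda=(d,d,2,\dots,2)$, with $b$ rows of length 2. Its two long rows each contain the hook lengths $2,\dots,d-2$. Below them, its two columns each contain $2,\dots,b$. The generating function of its tableaux therefore dominates $x^{d+2b}f_b(x)^2$ coefficientwise, where

$$f_b(x)=x^{b(b+1)/2}\prod_{j=2}^{d-2}(1-x^j)^{-1}\prod_{j=2}^b(1-x^j)^{-1}.$$

Euler's identity $\prod_j(1+x^j)=\sum_bx^{b(b+1)/2}\prod_{j\le b}(1-x^j)^{-1}$ gives, again coefficientwise,

$$\prod_{j\ge1}\frac{1+x^j}{1-x^j}\le\Big[(1-x)^{-2}\prod_{j\ge d-1}(1-x^j)^{-1}\Big]\sum_bf_b(x).$$

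Up to $x^N$, the coefficients of the bracket are at most $\exp(O(N^{1/3}\log N))$. Hence, for some $b\le\sqrt{2N}$, the coefficients of $f_b$ up to $x^N$ sum to at least $\exp((\pi-o(1))\sqrt N)$. We obtain at least $\exp((2\pi-o(1))\sqrt N)$ tableaux with label sum at most $2N+d+2b$. Their weight is at most $N+O(N^{2/3})\le w-2$. □

### 4.3 Many pairs of groups

Fix a ring $R$ of modulus $h$. Choose $h_1>h$ such that $\phi$ is still conformal near $\{|\operatorname{Re}\zeta|\le h_1/2\}$, and let $\mathcal Y$ be the middle third of $[h,h_1]$. Fix $\eta,w,\mathcal I,\mathcal I',\rho$ as in Lemma 4.2, and a pattern and $m\ge m_0$ as in Lemma 4.1. Asymptotic notation now refers to $J\to\infty$. Unnumbered constants may depend on all these data.

We use the two-constants theorem [17] in the following form. Let $\mathcal O$ be a disc, an ellipse or a strip containing 0, and let $\Sigma\subset\mathcal O$ be a segment. There is $c=c(\mathcal O,\Sigma)\in(0,1]$ such that every bounded holomorphic function $P$ satisfies

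$$\log|P(0)|\le c\,\max_\Sigma\log|P|+(1-c)\sup_{\mathcal O}\log|P|. \tag{9}$$

Let $G(z,z')=-\frac1{2\pi}\log|z-z'|+H(z,z')$ be the Green function of $\Omega$. The function $H$ is harmonic in each variable. With primes denoting derivatives in $z'$, we have for $j,k\ge1$

$$\partial^j\partial'^kG=\frac{(-1)^j(j+k-1)!}{4\pi(z-z')^{j+k}}+\partial^j\partial'^kH,\qquad\partial^j\bar\partial'^kG=\partial^j\bar\partial'^kH. \tag{10}$$

The flux of $\nabla g$ through the curve $\phi(\mathrm i\mathbb R)$ is nonzero, because $\Delta g=-1$. After an imaginary shift of $\zeta$, we may assume $\partial g(\phi(0))\ne0$.

**Lemma 4.3.** *There are numbers $\tau_J<1$ with $\tau_J\to1$ such that, for $\theta_i=2\pi\tau_J\,i/J$ and $z_i=\phi(\mathrm i\theta_i)$, the sum*

$$\kappa=\sum_{(i_1,\dots,i_J)}\partial_{\mathbf e}g(z_{i_1})\ \prod_{q=1}^{J-1}\partial_{\mathbf e}\partial'_{\mathbf e}G(z_{i_q},z_{i_{q+1}})\ \partial_{\mathbf e}g(z_{i_J})$$

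*over all orderings of $\{1,\dots,J\}$ satisfies $\log|\kappa|\ge-o(J^2)$.*

*Proof.* Regard $\kappa$ as a function of $\tau=\tau_J$, and fix a small $\epsilon>0$. By (10) and the real analyticity of $g$, the function $\tau^{2J-2}\kappa$ extends holomorphically to a thin ellipse around $[0,1-\epsilon]$ that does not depend on $J$. There $|z_i-z_l|\ge c|\tau|/J$ for $i\ne l$, so the function is bounded by $e^{O(J\log J)}$.

At $\tau=0$, each term equals a common factor of modulus at least $e^{-O(J)}$ times $\prod_qJ^2/(i_q-i_{q+1})^2\ge1$. No cancellation occurs. By (9), some $\tau\in[1-2\epsilon,1-\epsilon]$ satisfies $\log|\kappa|\ge-C_\epsilon J\log J$. Now let $\epsilon$ tend to zero sufficiently slowly with $J$. □

**The configuration.** Define inner and outer sites by

$$z_i(y)=\phi(-y/2+\mathrm i\theta_i),\qquad z_{J+i}(y)=\phi(y/2+\mathrm i\theta_i),\qquad i=1,\dots,J.$$

For $y\in\mathcal Y$ and $0<\delta\le J^{-4}$, place at each site a copy of the pattern, scaled by $\delta$. Let $t$ consist of the discs at the inner sites. For large $J$, this is a configuration of $p=O(J)$ discs, and $R$ separates $t$.

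Let $a_i$ describe the parameters at site $i$. Set $\Xi=\operatorname{diag}(M(a_1),\dots,M(a_{2J}))$ and

$$\mathbf g_{i\nu}=\delta^{|\nu|}\partial_\nu g(z_i),\qquad\Gamma_{i\nu,l\nu'}=\delta^{|\nu|+|\nu'|}\,\partial_\nu\partial'_{\nu'}G(z_i,z_l),$$

with $H$ in place of $G$ when $i=l$. Entries of $\Gamma$ that involve the mode $\circ$ vanish. We claim that

$$\int_\Omega g-\int_\Omega u=\Phi:=\mathbf g^T\,\Xi\,(I+\Gamma\Xi)^{-1}\mathbf g. \tag{11}$$

To see this, let $Q=\sum_\mu\alpha_\mu1_{D_\mu}\nabla u$. By (6), the left-hand side of (11) is $\int\nabla g\cdot Q$. On the union of the discs $z_i+\delta\mathbb D$, split $\Pi$ into the copies of $\Pi_0$ and a remainder $\Pi'$. Then (6) gives $Q=T_{a_i}(\nabla g-\Pi'Q)$ at site $i$. The kernel of $\Pi'$ is $\nabla\nabla'G$ between different sites and $\nabla\nabla'H$ within one site. Expand this kernel and $g$ by (7). The moments $\mathbf q_{i\nu}=\int_{z_i+\delta\mathbb D}Q\cdot\nabla[\psi_\nu((\cdot-z_i)/\delta)]$ then satisfy $\mathbf q=\Xi(\mathbf g-\Gamma\mathbf q)$, and $\int\nabla g\cdot Q=\mathbf g^T\mathbf q$. This is (11). Convergence and invertibility follow from (12) below.

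**Complex distances.** For complex $y$ with $|\operatorname{Re}y|\le h_1$, we evaluate $+$ modes at $z_i(y)$ and $-$ modes at $z_i(\bar y)$. In $\mathbf g$, we apply this rule to the harmonic function $g+|z|^2/4$. In the derivatives of $|z|^2$, we substitute $z_i(y)$ for $z$ and $\overline{z_i(\bar y)}$ for $\bar z$. All entries of $\Gamma$ and $\mathbf g$ then become meromorphic and $4\pi\mathrm i$-periodic in $y$. Put

$$S_{il}(y)=2\sinh\frac{y-\mathrm i(\theta_i-\theta_l)}2 .$$

By (10), poles occur only in entries that join an inner site $i$ to an outer site $J+l$ through modes of equal sign. They have order $|\nu|+|\nu'|$. They lie at the zeros of $S_{il}$ for the sign $+$, and at those of $S_{li}$ for the sign $-$.

For $h\le|\operatorname{Re}y|\le h_1$ and complex $|\delta|\le J^{-4}$, (10) and Cauchy's estimates give

$$|\Gamma_{i\nu,l\nu'}|\le(CJ|\delta|)^{|\nu|+|\nu'|},\qquad|\mathbf g_{i\nu}|\le(C|\delta|)^{|\nu|}. \tag{12}$$

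The sum of the moduli of all entries thus tends to zero. In particular, $\Phi$ is defined in this range and its Neumann series converges absolutely.

**The matrix $K$.** By Lemma 4.1, each $\omega\in\mathcal I\cup\mathcal I'$ has a linear functional $\Lambda_\omega$ on grid functions that equals 1 on $\omega(M(a))$ and 0 on all other monomials of weight at most $w$. Let $n\le2w$ be the sum of the common weight in $\mathcal I$ and the common weight in $\mathcal I'$. With $r=\rho^J$, define the $r\times r$ matrix

$$K(y,\delta)=\Big[\delta^{-nJ}\big(\Lambda_{\omega_1}\otimes\cdots\otimes\Lambda_{\omega_J}\otimes\Lambda_{\omega'_1}\otimes\cdots\otimes\Lambda_{\omega'_J}\big)\Phi\Big]_{(\omega_i)\in\mathcal I^J,\ (\omega'_i)\in\mathcal I'^J}.$$

In the Neumann series, each monomial in $\Xi$ carries $\delta$ to the power of its weight. It survives the functionals only if, at every site, it is the prescribed monomial or has weight greater than $w$. Hence $K$ is holomorphic at $\delta=0$. The entries of $K(y,0)$ are the coefficients of the prescribed monomials, with the powers of $\delta$ removed. They are finite sums, and so they are meromorphic on the whole strip $|\operatorname{Re}y|\le h_1$.

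**Lemma 4.4.** *Uniformly for $h\le|\operatorname{Re}y|\le h_1$ and $|\delta|\le J^{-4}$,*

$$\frac1r\log|\det K(y,\delta)|\le-(1-\eta)\,|\operatorname{Re}y|\,wJ^2+O(J\log J).$$

*Proof.* By the maximum principle, we may assume $|\delta|=J^{-4}$. Partition $\Gamma$ and $\Xi$ into blocks for the inner and the outer sites. Surround each evaluation point by a disc of radius $J^{-2}$. The two families of discs are separated by a ring of modulus $h'=|\operatorname{Re}y|-O(J^{-2})$. Let $U,V,c_j$ belong to this ring, with $U$ and $V$ interchanged if $\operatorname{Re}y<0$.

If $v$ is harmonic on such a disc $B$ with center $z$, then (7) gives

$$\partial_\nu v(z)=J^{2|\nu|}\int_B\nabla v\cdot\nabla\big[\overline{\psi_\nu(J^2(\cdot-z))}\big].$$

The right-hand side is a functional on $\mathcal H$. It is represented by an element of the complexification of $U$ or $V$, of norm at most $J^{2|\nu|}$. Outside $B$, this element equals $\partial'_\nu G(\cdot,z)$. Collecting these elements, multiplied by $\delta^{|\nu|}$, as columns gives

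$$\Gamma_{12}=\Gamma_{21}^T=E_1^TP_UP_VE_2,\qquad\|E_1\|,\|E_2\|=O(J^{-3/2}).$$

So the singular values of $\Gamma_{12}$ are at most $o(1)\,c_j$.

Block elimination shows that

$$\det(I+\Gamma\Xi)=\det(I+\Gamma_{11}\Xi_1)\det(I+\Gamma_{22}\Xi_2)\det(I-X_1\Gamma_{12}X_2\Gamma_{21}),$$

where $X_i=\Xi_i(I+\Gamma_{ii}\Xi_i)^{-1}$. The first two factors each depend on one group of parameters and tend to 1. Moreover, $\|X_i\|\le2\alpha_{\max}$ for large $J$, and this constant can be absorbed into $\Gamma_{12}$ and $\Gamma_{21}$. The same factorization holds for $\Gamma+\mathbf g\mathbf g^T$, whose off-diagonal blocks have singular values at most $o(1)\cdot(1,c_1,c_2,\dots)$. Since

$$1+\Phi=\frac{\det(I+(\Gamma+\mathbf g\mathbf g^T)\Xi)}{\det(I+\Gamma\Xi)},$$

Lemmas 2.1 and 3.1 yield $N_\beta(\Phi)\le Ce^{\Psi_{h'}(\beta)}$, uniformly in $\beta$.

Passing from $\Phi$ to $K$ multiplies $N_\beta^{1/\beta}$ by at most $e^{O(J\log J)}$. By (3) with $k=r$,

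$$\frac1r\log|\det K|\le\beta^{-1}\big(\Psi_{h'}(\beta)+C-J\log\rho\big)+O(J\log J).$$

For $\beta=2\pi^2/(h'J\log\rho)$, the right-hand side is $-h'J^2\log^2\rho/(4\pi^2)+O(J\log J)$. Lemma 4.2 completes the proof. □

**Lemma 4.5.** *There is a constant $C_1$, depending only on $h$ and $h_1$, with the following property. For each large $J$, some $y\in\mathcal Y$ and $\delta\in[J^{-4}/4,J^{-4}/2]$ satisfy*

$$\frac1r\log|\det K(y,\delta)|\ge-(h_1+C_1\eta)\,wJ^2-o(J^2).$$

*Proof. Step 1: clearing the poles.* An entry of $K(y,0)$ is a sum over chains of entries in the products $\pm\mathbf g^T\Xi\Gamma\Xi\cdots\Xi\mathbf g$. In such a chain, each index of the prescribed monomials is attached to exactly one entry of $\Gamma$ or $\mathbf g$.

The entries with denominator a power of $S_{il}$ use $+$ indices of $\omega_i,\omega'_l$ or $-$ indices of $\omega_l,\omega'_i$. Since the types are fixed, these indices have total weight at most $n$. For $i=l$, at least two $+$ indices of $\omega_i$ find no partner in $\omega_i'$, so the total is at most $n-2$. Therefore, with

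$$S(y)=\prod_{i\ne l}S_{il}(y)^n\prod_iS_{ii}(y)^{n-2},$$

the function $P(y)=\det\big(S(y)K(y,0)\big)$ is holomorphic and periodic on $|\operatorname{Re}y|\le h_1$.

The mean of $\log|2\sinh((y-\mathrm i\theta)/2)|$ over $\theta$ is $|\operatorname{Re}y|/2$, and the $\theta_i$ are asymptotically equidistributed. Hence

$$\log|S(y)|=\tfrac n2|\operatorname{Re}y|J^2+o(J^2)\quad(h\le|\operatorname{Re}y|\le h_1),\qquad\sum_{i\ne l}\log|S_{il}(0)|=o(J^2). \tag{13}$$

For the second relation, note that the angles are $\pi/J$-separated modulo $2\pi$. Pairs at distance less than $\epsilon$ thus contribute only $O(J^2\epsilon\log(1/\epsilon))$.

*Step 2: the value at $y=0$.* A chain contributes to $SK$ at $y=0$ only if it attains the order $n-2$ for every $i$. Then two indices of $\omega_i$ equal $\mathbf e$, and all other indices of $\omega_i$ and $\omega'_i$ are joined to each other by singular entries. The chain therefore visits the pair of sites $(i,J+i)$ in a single run, which it enters and leaves through the two indices $\mathbf e$.

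We have $z_i(y)-z_{J+i}(y)\sim-y\phi'(\mathrm i\theta_i)$. By (10), the leading coefficient of a singular entry is $\Gamma^0_{\nu\nu'}$, times a factor depending on $(i,\nu)$ and a factor depending on $(i,\nu')$. These factors are bounded above and away from zero. Up to these factors, summing over the runs within the $i$th pair gives $\Theta_{\omega_i\omega'_i}$. Summing over the order in which the pairs are visited gives $\kappa$. Thus

$$\lim_{y\to0}S(y)K(y,0)=\kappa\prod_{i\ne l}S_{il}(0)^n\cdot Q_1\,\Theta_0^{\otimes J}\,Q_2,$$

where $Q_1,Q_2$ are diagonal with entries of modulus between $e^{-CJ}$ and $e^{CJ}$. Since $r^{-1}\log|\det\Theta_0^{\otimes J}|=O(J)$, Lemma 4.3 and (13) give $r^{-1}\log|P(0)|\ge-o(J^2)$.

*Step 3: continuation in $y$.* On the lines $|\operatorname{Re}y|=h_1$, Lemma 4.4, (13) and $n\le2w$ give

$$r^{-1}\log|P|\le\eta h_1wJ^2+o(J^2).$$

By periodicity and the maximum principle, this holds on the whole strip. Apply (9) with $\Sigma=\mathcal Y$. For some $y\in\mathcal Y$ we get $r^{-1}\log|P(y)|\ge-C_0\eta wJ^2-o(J^2)$, where $C_0$ depends only on $h$ and $h_1$. By (13),

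$$r^{-1}\log|\det K(y,0)|\ge-(y+C_0\eta)wJ^2-o(J^2).$$

*Step 4: continuation in $\delta$.* For this $y$, the last bound differs from the upper bound of Lemma 4.4 by at most $(C_0+h_1)\eta wJ^2+o(J^2)$. Apply (9) to $\det K(y,\cdot)$ on $|\delta|<J^{-4}$, with $\Sigma=[J^{-4}/4,J^{-4}/2]$. By scaling, the constant $c$ is absolute. The claim follows because $y\le h_1$. □

**Theorem 4.6.** *Let $R$ be a ring of modulus $h$, and let $\alpha_{\max},\varepsilon>0$. There is $m_0$ such that the following holds for each fixed $m\ge m_0$ and all sufficiently large $k$. There are a configuration of $p=O(\log k)$ discs and a set $t$ separated by $R$ for which $m$ equidistant samples of $[0,\alpha_{\max}]$ per parameter give*

$$\sigma_k^{(t)}\ge\exp\Big(-(1+\varepsilon)\frac h{4\pi^2}\log^2k\Big).$$

*Proof.* Take $h_1\le(1+\varepsilon/2)h$. Then choose $\eta$ so small that $(h_1+C_1\eta)/(1-\eta)^2<(1+\varepsilon)h$, and fix the remaining data as above. Let $J$ be minimal with $k\le\eta\rho^J=\eta r$. Then $J\log\rho=\log k+O(1)$ and $p=O(\log k)$. Use the configuration given by Lemma 4.5.

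Let $F$ be the $t$-matricization of the scalar quantity $\int_\Omega u=\langle g,u\rangle$. It has $m^p=e^{O(J)}$ bounded entries. The functionals $\Lambda_\omega$ annihilate constants, so (11) gives $K=L_1FL_2^T$ with $\|L_1\|,\|L_2\|\le e^{O(J\log J)}$. Consequently, the ordinary singular values of $K$ satisfy

$$\sigma_1(K)\le e^{O(J\log J)},\qquad\sigma_k^{(t)}\ge e^{-O(J\log J)}\sigma_k(K).$$

Combining $|\det K|\le\sigma_1(K)^{k-1}\sigma_k(K)^{r-k+1}$ with $k\le\eta r$ and Lemma 4.5, and then using Lemma 4.2, we obtain

$$\log\sigma_k^{(t)}\ge-\frac{h_1+C_1\eta}{1-\eta}\,wJ^2-o(J^2)\ge-\frac{h_1+C_1\eta+o(1)}{4\pi^2(1-\eta)^2}\,\log^2k .$$

The choice of $\eta$ completes the proof. □

**Remark 4.7.** Since $p=O(\log k)$, we have $\log(k/p)\sim\log k$, so Theorem 4.6 matches (2). The proof shows that the lower bound is already attained by the mean temperature. Tensor rank dominates the rank of every matricization, so the theorem also bounds the error of CP approximations from below. In particular, no error bound $Cp^C\exp(-c(k/p^C)^\gamma)$ with fixed $C,c,\gamma>0$ can hold for rank $k$ and all configurations. The exponential decay asked about in [12, Section 7] is therefore impossible with constants that depend polynomially on $p$.

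## 5 Conclusions

For the heat equation (1), the worst-case decay of the singular values across a ring is determined, to leading order in the exponent, by the conformal modulus of the ring. It is the same for small and for arbitrarily large nonnegative parameters. The resulting rank bounds favor dimension trees whose nodes can be enclosed by rings of large modulus.

Some questions remain. The extremal configurations depend on $k$ and contain very small discs, and we do not know whether Corollary 3.3 is sharp for regular arrays. Sections 3 and 4 concern the exact solution of (1). Theorem 2.2 applies to finite element matrices as well, but their principal angles then have to be estimated or computed. Finally, our bounds concern the solution tensor, and it is open whether the iterates of truncated Krylov subspace methods obey similar ones.

## References

[1] H. Ammari and H. Kang. *Polarization and Moment Tensors*. Springer, New York, 2007.

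[2] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.*, 86:701–724, 2017.

[3] M. Bachmayr, A. Cohen, and W. Dahmen. Parametric PDEs: sparse or low-rank approximations? arXiv:1607.04444.

[4] D. Buchholz and E. H. Wichmann. Causal independence and the energy-level density of states in local quantum field theory. *Comm. Math. Phys.*, 106:321–344, 1986.

[5] A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971.

[6] R. Curticapean, N. Lindzey, and J. Nederlof. A tight lower bound for counting Hamiltonian cycles via matrix rank. arXiv:1709.02311.

[7] M.-S. Dupuy and G. Friesecke. Inversion symmetry of singular values and a new orbital ordering method in tensor train approximations for quantum chemistry. arXiv:2002.07459.

[8] J. Faraut and A. Korányi. Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.*, 88:64–89, 1990.

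[9] L. Grasedyck. Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.*, 31:2029–2054, 2010.

[10] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.*, 144:381–389, 1969.

[11] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proc. London Math. Soc. (2)*, 17:75–115, 1918.

[12] D. Kressner and C. Tobler. Low-rank tensor Krylov subspace methods for parametrized linear systems. Report 2010-16, Seminar for Applied Mathematics, ETH Zurich, 2010.

[13] D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. arXiv:1406.7026.

[14] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, second edition, 1995.

[15] C. A. McCarthy. $c_p$. *Israel J. Math.*, 5:249–271, 1967.

[16] K. Okunishi, Y. Hieida, and Y. Akutsu. Universal asymptotic eigenvalue distribution of density matrices and corner transfer matrices in the thermodynamic limit. arXiv:cond-mat/9810239.

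[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] P. B. Rohrbach, S. Dolgov, L. Grasedyck, and R. Scheichl. Rank bounds for approximating Gaussian densities in the Tensor-Train format. arXiv:2001.08187.

[19] B. Simon. *Trace Ideals and Their Applications*. American Mathematical Society, second edition, 2005.
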